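# Rectifying multimarginal flow matching to optimal transport in polynomially many rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimarginal flow matching learns dynamics from conditional paths through a prescribed coupling of the data. Whether retraining on the model's own samples can also optimize that coupling, and so solve the underlying transport problem, has remained open. We answer this question for rectification with a small amount of noise. For hard marginal constraints, it comes within $\delta$ of the *unregularized* optimal transport (OT) cost in a number of rounds polynomial in the dimension, the number of marginals and $1/\delta$. This holds from every initial coupling and with inverse-polynomial training error in every round. It requires one of every two consecutive marginals to be comparable to a log-concave measure, while the others are arbitrary. For soft Wasserstein potentials, we obtain a polynomial bound for reaching the marginal force law when all marginals are comparable to log-concave measures, and global convergence for all bounded marginals. The main tool is a dimension-free inequality: under a strongly log-concave measure, a map whose Jacobian is nearly symmetric and positive definite at most points is nearly an optimal transport map.

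## 1 Introduction

Flow matching reduces trajectory inference to regression. One draws a sample from each snapshot, joins the samples by a conditional path, and fits a velocity field to these paths. In OT-potential flow matching (OTP-FM), Kansal et al. (2026) derive the paths from an action in which intermediate snapshots act as potentials. The coupling from which the samples are drawn is fixed in advance, so the method solves only a conditional version of their variational problem. They propose retraining in the style of rectified flow (Liu et al., 2023) as a route to the full problem, and leave its analysis open.

There are two obstacles. First, noiseless retraining fixes every coupling whose paths do not cross, and such couplings need not be optimal (Liu, 2022; Hertrich et al., 2025). Second, small noise removes these fixed points, but only lets nearby paths exchange partners. Optimality is a global property. In high dimension, segments between typical samples run through regions of exponentially small mass, so one might expect local exchanges to need exponentially many rounds.

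We show that log-concavity at one end of each interval overcomes the second obstacle. Our contributions are:

- **A local certificate of optimality.** If two coupled points are nearly independent given one noisy point of the path between them, their coupling is nearly optimal (Theorem 3.1).
- **Polynomial convergence of rectification** to unregularized OT through all the marginals, from any initialization and under training error (Theorem 4.2). To our knowledge, this is new already for a Gaussian source and a single target.
- **Guarantees for soft potentials** (Theorems 4.3 and 4.4), and an example in which, without log-concavity, the number of rounds is exponential in the inverse noise level (Proposition 4.5).

## 2 Background and preliminaries

We write $C$ for universal constants, $I$ for mutual information, $h$ for differential entropy and $\mathrm{TV}$ for total variation distance. The marginals $\mu_0,\dots,\mu_{K+1}$, observed at times $0=t_0<\dots<t_{K+1}=1$, are supported in the unit ball of $\mathbb R^d$. Gaussian marginals are covered by truncation (App. A.7).

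For $M\ge1$, we call $\mu$ **$M$-log-concave** if $M^{-1}\mu^\circ\le\mu\le M\mu^\circ$ for some log-concave probability measure $\mu^\circ$. Such a measure may be nonsmooth and multimodal.

### 2.1 Dynamic OT with potentials

The OTP problem with Wasserstein potentials of strengths $w_k>0$ minimizes

$$
\mathcal A(\rho,u)=\int_0^1\!\!\int\tfrac12|u_t|^2\,d\rho_t\,dt+\sum_{k=1}^K\frac{w_k}{2}\,\mathcal W_2^2(\rho_{t_k},\mu_k)
\tag{1}
$$

over solutions of the continuity equation from $\mu_0$ to $\mu_{K+1}$. We denote its value by $\mathrm{OPT}$. Taking every $w_k=\infty$ imposes the hard constraints $\rho_{t_k}=\mu_k$. Potentials spread out by temporal kernels $\lambda_k$ reduce to (1) by quadrature (App. A.1).

### 2.2 Conditional paths and couplings

For a tuple $x=(x_0,\dots,x_{K+1})$, the conditional path $\bar X(x)$ attains

$$
c(x)=\min_{X_0=x_0,\ X_1=x_{K+1}}\ \int_0^1\tfrac12|\dot X_t|^2dt+\sum_{k=1}^K\frac{w_k}{2}|X_{t_k}-x_k|^2 .
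$$

A coupling $\pi$ of the marginals induces the laws $\rho^\pi_t$ of $\bar X_t$ and the flow matching velocity $u_t^\pi=\mathbb E[\dot{\bar X}_t\mid \bar X_t]$. Its residual loss is $\mathcal L(\pi)=\int_0^1\mathbb E|\dot{\bar X}_t-u^\pi_t(\bar X_t)|^2dt$.

**Proposition 2.1.** *For every coupling, $\mathcal A(\rho^\pi,u^\pi)+\frac12\mathcal L(\pi)\le\mathbb E_\pi c$. Moreover, $\min_\pi\mathbb E_\pi c=\mathrm{OPT}$.*

Thus a coupling with $\mathbb E_\pi c\le\mathrm{OPT}+\delta$ gives a flow that solves the marginal problem to accuracy $\delta$. This flow is also self-consistent: it reproduces its conditional velocities with loss at most $2\delta$.

## 3 A local certificate of optimality

### 3.1 Conditional independence at one point of the path

For a random pair $(x,y)$, let

$$
\operatorname{gap}(x,y)=\tfrac12\mathbb E|x-y|^2-\tfrac12\mathcal W_2^2(\operatorname{law}x,\operatorname{law}y).
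$$

**Theorem 3.1 (Local certificate).** *Let $x,y$ take values in the unit ball, with the law of $x$ being $M$-log-concave. Let $0<\varepsilon\le1$ and $Z=x+\varepsilon y+\varepsilon\xi$, where $\xi$ is an independent standard Gaussian. Then*

$$
I(x;y\mid Z)\le\varepsilon^{21}\quad\Longrightarrow\quad\operatorname{gap}(x,y)\le CM\sqrt{\varepsilon d}.
$$

Up to scaling, $Z$ is a point near $x$ on a Brownian bridge from $x$ to $y$. The denoiser $b(z)=\mathbb E[y\mid Z=z]$ satisfies

$$
\nabla b(z)=\varepsilon^{-1}\operatorname{Cov}(y\mid z)+\varepsilon^{-2}\operatorname{Cov}(y,x\mid z).
\tag{2}
$$

The hypothesis makes the second term small on average. So $\nabla b$ is nearly symmetric and positive semidefinite at most points. It remains to turn this local information into a global statement.

### 3.2 From local to global optimality

For $T\in C^1(\mathbb R^d;\mathbb R^d)$, let $P$ be the symmetric part of $\nabla T$. On the open set $\Omega=\{P\succ0\}$, define the asymmetry

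$$
\omega=\log\det\nabla T-\log\det P\ \ge0 .
$$

**Theorem 3.2 (Rigidity).** *Let $\nu=e^{-V}dz$ be a probability measure on $\mathbb R^d$ with $V\in C^2$ and $\nabla^2V\succeq\alpha\,\mathrm{Id}$, where $\alpha>0$. Let $T\in C^1\cap L^2(\nu)$. There are random variables $Z,S$, both of law $\nu$, such that $(S,T(Z))$ is optimally coupled and*

$$
\mathbb E\big[\chi(Z)^2|S-Z|^2\big]\le\frac4\alpha\int\chi^2\omega\,d\nu+\frac{16}{\alpha^2}\int|\nabla\chi|^2d\nu
\tag{3}
$$

*for every Lipschitz $\chi:\mathbb R^d\to[0,1]$ whose support lies in $\Omega$.*

The dimension does not appear, and no monotonicity is required outside the support of $\chi$. The proof compares $T$ with the Brenier map to the same target. The resulting rearrangement $Z\mapsto S$ preserves $\nu$, and up to the asymmetry its Jacobian is a product of two positive matrices. Its divergence therefore dominates its log-determinant, and strong log-concavity forces it to be close to the identity. Proofs are in Apps. A.2 and A.3.

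## 4 The rectification algorithm

### 4.1 Noisy conditional paths

**The tree.** Attach to the interval $[0,1]$ an edge of length $1/w_k$ at each $t_k$, for $1\le k\le K$. Place $x_0,\dots,x_{K+1}$ at the leaves of the resulting tree. Subdivide its edges at finitely many points to obtain a *grid* with edge lengths $r_{uv}$. Then $c(x)$ is the minimum, over the positions of the inner vertices, of

$$
\mathcal E(X)=\sum_{uv}\frac{|X_u-X_v|^2}{2r_{uv}} .
$$

Let $Q(\cdot\mid x)\propto e^{-\mathcal E/\varepsilon}$ be the corresponding Gaussian law of the inner vertices. Its mean along $[0,1]$ is $\bar X(x)$, and its covariance does not depend on $x$.

With hard constraints, the samples sit on the interval itself. Everything below then applies separately to each $[t_k,t_{k+1}]$, viewed as a tree with two leaves.

**Parameters.** Choose $L\ge K+2$ so that all edge lengths before subdivision lie in $[1/L,L]$. Fix $0<\varepsilon\le(16L^3d)^{-1}$, and let $\ell_k$ be the original length of the edge at leaf $k$.

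Eliminating inner vertices from a graph Laplacian leaves a graph Laplacian. Hence

$$
c(x)=\frac{|x_k-y_k|^2}{2R_k}+(\text{terms not involving }x_k).
\tag{4}
$$

Here $y_k$ is a fixed convex combination of the other samples, and $R_k\in[1/L,2L]$ is the effective resistance from leaf $k$ to the other leaves. Put $\varepsilon_k=\varepsilon R_k$. We require the grid to contain two *probes* on the edge at each leaf:

- a *near* probe at distance $R_k\varepsilon_k/(1+\varepsilon_k)$ from the leaf;
- a *far* probe at distance $\ell_k/3$ from the leaf.

Both distances lie in $[\varepsilon/(2L^2),\ell_k/3]$. The grid is otherwise arbitrary, so $O(K+1)$ vertices suffice.

### 4.2 One round

> **Algorithm 1: the round $\pi\mapsto\mathcal R\pi$**
>
> 1. Draw $x\sim\pi$ and a noisy conditional path $X\sim Q(\cdot\mid x)$.
> 2. For each grid edge $u\to v$, oriented away from leaf $0$, learn the conditional law of $X_v$ given $X_u$.
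> 3. Starting from $\mu_0$, run these transitions as a Markov chain on the tree. Return the law $\mathcal R\pi$ of the leaves.

Step 2 is a conditional generative modeling problem, to which flow matching applies. The round preserves every marginal. It is a discrete-time, tree-indexed form of iterative Markovian fitting (Sec. 5).

We allow training error. A sequence of couplings $\pi_0,\pi_1,\dots$ is an **$\eta$-run** if $\mathrm{TV}(\pi_{j+1},\mathcal R\pi_j)\le\eta$ for all $j$. The initial coupling is arbitrary. Errors in the marginals are treated in App. A.7.

### 4.3 Theoretical bounds

Let $Z=(Z_k)_k$ be the positions, in Step 1, of all the near probes or of all the far probes. Define

$$
\begin{aligned}
F(\pi)&=\mathbb E_\pi c+\varepsilon\,\mathrm{KL}(\pi\,\|\otimes_k\mu_k),\\
G(\pi)&=\mathbb E_\pi c+\varepsilon\sum_kI(x_k;Z_k)-\varepsilon I(x;Z),\\
D(\pi)&=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(x\mid Z)\,\big\|\otimes_k\operatorname{law}(x_k\mid Z_k)\big).
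\end{aligned}
$$

The usual free energy $F$ can become infinite under an arbitrarily small training error. The functional $G$ is stable.

**Lemma 4.1 (Descent).** *On a tree with $n$ leaves, for either choice of probes:*

*(a) $F(\pi)=G(\pi)+\varepsilon D(\pi)$.*

*(b) $F(\mathcal R\pi)\le G(\pi)$.*

*(c) $|G(\pi)-\mathbb E_\pi c|\le Cn^2\varepsilon d\log\frac1\varepsilon$, and $|G(\pi)-G(\pi')|\le CL^2\log\frac1\varepsilon\,\sqrt{\mathrm{TV}(\pi,\pi')}$.*

For a sufficiently large universal $C$, set

$$
\delta=CL^2M\sqrt{\varepsilon d}\,\log\tfrac1\varepsilon,\qquad J_0=\big\lceil C(L/\varepsilon)^{23}\big\rceil .
$$

Any prescribed accuracy $\delta$ is attained with $1/\varepsilon$ and $J_0$ polynomial in $d,L,M$ and $1/\delta$.

**Theorem 4.2 (Polynomial convergence to OT).** *Suppose the constraints are hard, and at least one of every two consecutive marginals is $M$-log-concave. Every $\eta$-run with $\eta\le J_0^{-2}$ satisfies*

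$$
\mathbb E_{\pi_j}c\le\mathrm{OPT}+\delta\qquad\text{for all }j\ge J_0 .
$$

For soft potentials, call $\pi$ **$\delta$-stationary** if no recoupling of one sample $x_k$ with the rest of the tuple lowers $\mathbb E c$ by more than $\delta$. One available recoupling matches $x_k$ optimally with $\bar X_{t_k}$, so stationarity implies

$$
w_k\operatorname{gap}(\bar X_{t_k},x_k)\le\delta .
$$

In other words, the sampled force $w_k(\bar X_{t_k}-x_k)$ comes from a nearly optimal plan between $\rho_{t_k}$ and $\mu_k$, as the marginal Euler–Lagrange equation of Kansal et al. requires.

**Theorem 4.3 (Polynomial stationarity).** *Suppose the $w_k$ are finite and all marginals are $M$-log-concave. In every $\eta$-run, at most $J_0(1+J\sqrt\eta)$ of the iterates $\pi_1,\dots,\pi_J$ fail to be $\delta$-stationary.*

**Theorem 4.4 (Global convergence).** *For finite $w_k$ and arbitrary marginals in the unit ball, every $0$-run satisfies, for all $j\ge1$,*

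$$
\mathbb E_{\pi_j}c\le\mathrm{OPT}+CL^2\log\tfrac1\varepsilon\,\Big[\varepsilon d+\big(1-e^{-CL^2/\varepsilon}\big)^{j-1}\Big].
$$

Without a hypothesis on the marginals, exponential dependence on $1/\varepsilon$ is unavoidable.

**Proposition 4.5 (Slow convergence without log-concavity).** *There are two three-point marginals in the plane, a coupling $\pi_0$ and a constant $c_0>0$ with the following property. On every grid with $N$ edges, the $0$-run satisfies $\mathbb E_{\pi_j}c\ge\mathrm{OPT}+\frac13$ for all $j\le c_0N^{-3}e^{c_0/(N^2\varepsilon)}$.*

## 5 Related work

Liu (2022) proposed restricting rectified flow to gradient fields in order to reach OT. Hertrich et al. (2025) showed that this requires further assumptions, and Chambolle and Hertrich (2026) study the limit points of reflow combined with minibatch OT. Algorithm 1 uses neither a gradient constraint nor an OT solver.

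Alternating between bridges and Markov projections is the iterative Markovian fitting of Peluchetti (2023) and Shi et al. (2023). Gushchin et al. (2024) gave the discrete-time version, Howard et al. (2025) the tree version, and Gravier et al. (2025) the version for sequential marginals. The algorithm and the monotonicity of $F$ come from this line of work. The closest quantitative result is that of Gentiloni Silveri et al. (2025), who prove exponential convergence for two smooth, strongly or weakly log-concave marginals at sufficiently large noise. Sokolov and Korotin (2025) treat finite state spaces. Theorem 4.2 concerns the small noise needed for OT and allows one end of each interval to be arbitrary.

Sinkhorn's algorithm also has polynomial iteration bounds (Léger, 2021). However, it must start from the Gibbs kernel, and it does not repair errors in the dependence structure. Rectification starts anywhere and corrects its own errors. Conforti et al. (2023) study a related marginal-preserving diffusion on couplings.

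The trace–determinant argument in Theorem 3.2 adapts the transport proofs of Talagrand's inequality (Talagrand, 1996; Cordero-Erausquin, 2002). We apply it, with a cutoff, to the measure-preserving factor in the polar factorization of Brenier (1991). Theorem 4.4 uses the comparison idea of Holley and Stroock (1987) and the block approximation of Carlier et al. (2017). The continuity argument in Lemma 4.1 follows Alicki and Fannes (2004).

## 6 Conclusion

Retraining on noisy conditional paths optimizes the coupling along with the dynamics. When one end of each interval is log-concave, it reduces optimal transport to polynomially many generative modeling problems, each solved to inverse-polynomial accuracy.

**Limitations and future work.** We count rounds, and do not bound the samples or computation needed within a round. The exponents are large and have not been optimized. For finite $w_k$, the polynomial bound gives stationarity only. Whether global optimality can also be reached in polynomially many rounds for soft potentials remains open.

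## References

- Alicki, R. and Fannes, M. Continuity of quantum conditional information. *J. Phys. A*, 2004.
- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- Carlier, G., Duval, V., Peyré, G., and Schmitzer, B. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.
- Chambolle, A. and Hertrich, J. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- Conforti, G., Lacker, D., and Pal, S. Projected Langevin dynamics and a gradient flow for entropic optimal transport. Preprint, 2023.
- Cordero-Erausquin, D. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.
- Gentiloni Silveri, M., Conforti, G., and Durmus, A. Exponential convergence guarantees for iterative Markovian fitting. *NeurIPS*, 2025.
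- Gravier, T., Boyer, T., and Genovesio, A. Multi-marginal temporal Schrödinger bridge matching from unpaired data. arXiv:2510.01894, 2025.
- Gushchin, N., Selikhanovych, D., Kholkin, S., Burnaev, E., and Korotin, A. Adversarial Schrödinger bridge matching. *NeurIPS*, 2024.
- Hertrich, J., Chambolle, A., and Delon, J. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.
- Holley, R. and Stroock, D. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
- Howard, S., Potaptchik, P., and Deligiannidis, G. Schrödinger bridge matching for tree-structured costs and entropic Wasserstein barycentres. *NeurIPS*, 2025.
- Kansal, R., Crair, D., Nguyen, N., Pope, S., and Parry, B. Multimarginal flow matching with optimal transport potentials. *ICML*, 2026. arXiv:2606.05327.
- Léger, F. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 2021.
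- Liu, Q. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
- Liu, X., Gong, C., and Liu, Q. Flow straight and fast. *ICLR*, 2023.
- McCann, R. J. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- Peluchetti, S. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- Shi, Y., De Bortoli, V., Campbell, A., and Doucet, A. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.
- Sokolov, K. and Korotin, A. Exponential convergence rate for iterative Markovian fitting. Preprint, 2025.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

## A Proofs of theorems

### A.1 Proof of Proposition 2.1, and temporal kernels

The mean kinetic energy of $\bar X$ equals that of $(\rho^\pi,u^\pi)$ plus $\frac12\mathcal L(\pi)$. Also $\mathbb E|\bar X_{t_k}-x_k|^2\ge\mathcal W_2^2(\rho^\pi_{t_k},\mu_k)$. This proves the inequality.

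Conversely, take any admissible $(\rho,u)$. Glue optimal plans between consecutive $\rho_{t_k}$ with optimal plans between each $\rho_{t_k}$ and $\mu_k$, and interpolate linearly in time. By the Benamou–Brenier formula, the resulting tuple has $\mathbb Ec\le\mathcal A(\rho,u)$. ∎

For a potential $\frac{w_k}2\int\lambda_k(t)\mathcal W_2^2(\rho_t,\mu_k)\,dt$, replace the probability measure $\lambda_k\,dt$ by $m$ equal atoms within $\mathcal W_1$ distance $2/m$. Give each atom its own leaf, with marginal $\mu_k$. The atoms can be kept an inverse polynomial in $Km$ apart.

Projecting onto the unit ball does not increase the action. For a curve in that ball with kinetic energy at most $E$,

$$
|\mathcal W_2^2(\rho_t,\mu_k)-\mathcal W_2^2(\rho_s,\mu_k)|\le4\sqrt{2E|t-s|}.
$$

So the replacement changes the action by at most $4\sum_kw_k\sqrt{E/m}$.

### A.2 Proof of Theorem 3.2

We use the Jacobian equation of McCann (1997, Thm. 4.4). If the gradient of a convex function $\phi$ pushes a density $f$ to a density $g$, then $f=g(\nabla\phi)\det\nabla^2\phi$ holds $f$-almost everywhere, where $\nabla^2\phi$ is the Alexandrov Hessian.

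**Construction.** Let $Z\sim\nu$. Given $T(Z)$, draw $S$ from an optimal plan between $T_\#\nu$ and $\nu$. Then $S\sim\nu$, and $S\in\partial\phi(T(Z))$ almost surely for a lower semicontinuous convex $\phi$.

On $\Omega$, the map $T$ is a local diffeomorphism. Hence $T(\Omega)$ is open, and $T|_\Omega$ pulls null sets back to null sets. The convex set $\operatorname{dom}\phi$ has full measure in $T(\Omega)$, so its interior contains $T(\Omega)$. Thus

$$
s=\nabla\phi\circ T,\qquad H=\nabla^2\phi\circ T
$$

are defined almost everywhere on $\Omega$. The map $s$ is locally bounded there, and $S=s(Z)$ almost surely on $\{Z\in\Omega\}$.

**A pointwise inequality.** Let $U\subset\Omega$ be a ball on which $T$ is injective. The measure $T_\#(\nu|_U)$ has density $e^{-V(z)}/\det\nabla T(z)$ at $T(z)$. Its image under $\nabla\phi$ is the law of $S$ restricted to the event $\{Z\in U\}$, which is at most $\nu$. The Jacobian equation therefore gives, almost everywhere on $\Omega$,

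$$
\det(H\nabla T)\ge e^{V(s)-V(z)} .
$$

Since $H$ is symmetric, $\operatorname{tr}(H\nabla T)=\operatorname{tr}(HP)$. The eigenvalues of $HP$ are positive, and $\lambda-1\ge\log\lambda$. Hence

$$
\begin{aligned}
\operatorname{tr}(H\nabla T)-d&\ge\log\det(HP)\ge V(s)-V(z)-\omega\\
&\ge\langle\nabla V(z),s-z\rangle+\tfrac\alpha2|s-z|^2-\omega .
\end{aligned}
\tag{5}
$$

**Integration by parts.** Suppose first that $\chi$ has compact support. Mollify $\phi$ near $T(\operatorname{supp}\chi)$ to obtain smooth convex functions $\phi_i$. Then $\nabla\phi_i\circ T\to s$ boundedly almost everywhere. The divergences $\operatorname{tr}((\nabla^2\phi_i\circ T)P)$ are nonnegative and converge almost everywhere to $\operatorname{tr}(H\nabla T)$. Integration by parts and Fatou's lemma give

$$
\int\chi^2\big(\operatorname{tr}(H\nabla T)-d\big)\,d\nu\le\int\langle\chi^2\nabla V-2\chi\nabla\chi,\ s-z\rangle\,d\nu .
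$$

Inserting (5) cancels the terms containing $\nabla V$ and leaves

$$
\frac\alpha2\int\chi^2|s-z|^2d\nu\le\int\chi^2\omega\,d\nu+2\int\chi|\nabla\chi|\,|s-z|\,d\nu .
$$

The last term is at most $\frac\alpha4\int\chi^2|s-z|^2d\nu+\frac4\alpha\int|\nabla\chi|^2d\nu$, which proves (3). For general $\chi$, multiply by compactly supported cutoffs that increase to $1$ and whose gradients tend uniformly to zero. ∎

### A.3 Proof of Theorem 3.1

Since the gap is at most $2$, we may assume $M^2\varepsilon d\le1$. Write $\mu$ and $\rho$ for the laws of $x$ and $Z$, and put $\iota=I(x;y\mid Z)$.

**A log-concave reference.** Let $\mu'\propto e^{-|x|^2/2}\mu^\circ$ and

$$
\nu=e^{-V}dz=\mu'*\mathcal N(0,\varepsilon^2\mathrm{Id}).
$$

The density ratio of $\mu$ and $\mu'$ is bounded by $\sqrt e\,M$ in both directions. By the Prékopa–Leindler inequality, $\nabla^2V\succeq(1+\varepsilon^2)^{-1}\mathrm{Id}\succeq\frac12\mathrm{Id}$. Both $\rho$ and $\nu$ have positive densities and fourth moments at most $C$.

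For $f\ge0$ and $q\in[\frac32,2]$,

$$
\mathbb E_\rho f\le C\,(M\,\mathbb E_\nu f^q)^{1/q},\qquad\mathbb E_\nu f\le C\,(M\,\mathbb E_\rho f^q)^{1/q}.
\tag{6}
$$

Indeed, $\mathbb Ef(x+\varepsilon y+\varepsilon\xi)=\mathbb E[f(x+\varepsilon\xi)e^{\langle y,\xi\rangle-|y|^2/2}]$. Given $(x,y)$, the exponential has third moment at most $e^3$, so Hölder's inequality gives the first bound. The opposite shift, with $x$ reweighted by $d\mu'/d\mu$, gives the second.

Given $y$, draw $x^*$ from an optimal coupling with $\mu$, independently of everything else. Then

$$
\operatorname{gap}(x,y)=\mathbb E\langle x^*-x,y\rangle .
$$

Let $\Gamma(z)=\operatorname{Cov}(y,x\mid z)$ and $g=\|\Gamma\|_F$. We have $I(x;x^*\mid Z)\le\iota$, and $x,x^*,y$ lie in the unit ball. Pinsker's inequality, applied conditionally on $Z$, gives

$$
\mathbb E_\rho g^2\le2\iota,\qquad\mathbb E_\rho\big(\operatorname{tr}\operatorname{Cov}(x^*,x\mid z)\big)^2\le2\iota .
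\tag{7}
$$

**Step 1: the denoiser is nearly optimal.** Differentiating a conditional expectation in $z$ produces its conditional covariance with $\varepsilon^{-2}(x+\varepsilon y)$. This proves (2). It also shows that the derivative of $\Gamma$ in a unit direction is $\varepsilon^{-2}$ times a centered third moment of Frobenius norm at most $4$. So $g$ is $4\varepsilon^{-2}$-Lipschitz.

Put $T(z)=b(z)+\sqrt\varepsilon\,z$ and $\sigma=\varepsilon^{5/2}/2$. On $\{g<\sigma\}$, equation (2) gives $P\succeq\frac12\sqrt\varepsilon\,\mathrm{Id}$. There, the antisymmetric matrix $W=P^{-1/2}(\nabla T-P)P^{-1/2}$ satisfies $\|W\|_F\le g/\sigma$. Hence

$$
\omega=\tfrac12\log\det(\mathrm{Id}+W^\top W)\le\tfrac12(g/\sigma)^2 .
$$

Let $\chi$ equal $1$ for $g\le\sigma/4$, equal $0$ for $g\ge\sigma/2$, and be linear in $g$ in between. With $f=\min\{1,(4g/\sigma)^2\}$, we have almost everywhere

$$
\chi^2\omega\le f,\qquad1-\chi^2\le f,\qquad|\nabla\chi|^2\le C\varepsilon^{-9}f .
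$$

By (6) with $q=\frac32$, together with (7) and $M\le1/\varepsilon$,

$$
\mathbb E_\nu f\le C(M\varepsilon^{-5}\iota)^{2/3}\le C\varepsilon^{10}.
$$

Apply Theorem 3.2, and bound the part weighted by $1-\chi^2$ using Cauchy–Schwarz and the fourth moments. This gives

$$
\mathbb E_\nu|S-Z|^2\le C\varepsilon^{-9}\,\mathbb E_\nu f+C\sqrt{\mathbb E_\nu f}\le C\varepsilon .
$$

Now let $Z\sim\rho$, keeping the conditional law of $S$ given $Z$. The pair $(S,T(Z))$ remains in the same cyclically monotone set and has finite second moments by (6). It is therefore still optimally coupled. By (6) with $q=\frac32$ and conditional Jensen, $\|S-Z\|_{L^{4/3}}\le C\sqrt{M\varepsilon}$.

Let $Z'\sim\rho$ be coupled with $Z$ in any way, and attach $S'$ to $Z'$ by the same conditional law. Since $S'$ and $S$ have the same law, optimality gives $\mathbb E\langle S'-S,T(Z)\rangle\le0$. Therefore

$$
\mathbb E\langle Z'-Z,b(Z)\rangle\le2\|S-Z\|_{L^{4/3}}\|T(Z)\|_{L^4}+C\sqrt\varepsilon\le C\sqrt{M\varepsilon}.
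$$

As $x^*\sim\mu$, we may take $Z'=x^*+\varepsilon y'+\varepsilon\xi'$, with $(x^*,y')$ distributed as $(x,y)$ and with fresh noise $\xi'$. Also $\mathbb E\langle Z,b(Z)\rangle=\mathbb E\langle x,y\rangle+\varepsilon\mathbb E|y|^2$. We obtain

$$
\mathbb E\langle x^*,b(Z)\rangle-\mathbb E\langle x,y\rangle\le C\sqrt{M\varepsilon}.
\tag{8}
$$

**Step 2: replacing $y$ by its denoiser costs little.** It remains to bound

$$
\mathbb E\langle x^*,y-b(Z)\rangle=\mathbb E_\rho\tau,\qquad\tau(z)=\operatorname{tr}\operatorname{Cov}(x^*,y\mid z).
$$

The support of $(x^*,y)$ is monotone, so $0\le\tau\le1$. For $a(z)=\mathbb E[x^*\mid Z=z]$, differentiation gives

$$
\tau=\varepsilon\operatorname{div}a-\varepsilon^{-1}\operatorname{tr}\operatorname{Cov}(x^*,x\mid z).
\tag{9}
$$

Let $z_0$ minimize $V$, and put $U=V-V(z_0)\ge0$. By convexity,

$$
\mathbb E_\nu e^{U/2}\le\int e^{-V((z+z_0)/2)}dz=2^d,
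$$

so $\mathbb E_\nu U^2\le Cd^2$. Since $U^2$ is convex, Jensen's inequality gives

$$
\mathbb E_\rho U(a)^2\le\mathbb EU(x^*+\varepsilon\xi')^2\le CMd^2 .
$$

Integration by parts, convexity of $V$ and (6) now yield

$$
\mathbb E_\nu\operatorname{div}a=d+\mathbb E_\nu\langle\nabla V,a-z\rangle\le d+\mathbb E_\nu U(a)\le CMd .
$$

By (9), (6) and (7),

$$
\mathbb E_\nu\tau\le CM\varepsilon d+C\varepsilon^{-1}\sqrt{M\iota}\le CM\varepsilon d .
$$

Since $\tau^2\le\tau$, one more use of (6) gives $\mathbb E_\rho\tau\le CM\sqrt{\varepsilon d}$. Adding (8) completes the proof. ∎

### A.4 Proof of Lemma 4.1

The probes separate every leaf from the rest of the tree. Integrating out the other inner vertices therefore gives

$$
c(x)-\varepsilon\log Q(z\mid x)=\sum_k\frac{|x_k-z_k|^2}{2r_k}+(\text{a function of }z),
\tag{10}
$$

where $r_k$ is the distance from leaf $k$ to its probe.

**(a)** Expanding $\mathrm{KL}\big(\operatorname{law}(x,Z)\,\|\,(\otimes_k\mu_k)\otimes\operatorname{law}Z\big)$ in two ways gives

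$$
\mathrm{KL}(\pi\,\|\otimes_k\mu_k)+I(x;Z)=D(\pi)+\sum_kI(x_k;Z_k).
$$

All these mutual informations are finite, as shown in (c).

**(b)** For a law $\mathsf P$ on all grid vertices with leaf marginals $\mu_k$, put

$$
\mathcal F(\mathsf P)=\mathbb E_{\mathsf P}c+\varepsilon\,\mathrm{KL}\big(\mathsf P\,\|\,(\otimes_k\mu_k)Q\big).
$$

By data processing, $\mathcal F(\mathsf P)$ is at least $F$ of the joint law of the leaves. Since $Q$ is a constant multiple of $e^{-(\mathcal E-c)/\varepsilon}$,

$$
\mathcal F(\mathsf P)=\mathbb E_{\mathsf P}\mathcal E-\varepsilon\sum_{v\text{ inner}}h(X_v)+\varepsilon\,\mathrm{KL}(\mathsf P\,\|\otimes_v\mathsf P_v)+\text{const}.
$$

Once the edge marginals are fixed, only the relative entropy varies. By the chain rule it is at least $\sum_{uv}I(X_u;X_v)$, with equality for the Markov law. Hence $F(\mathcal R\pi)\le\mathcal F(\mathsf P')$ for every $\mathsf P'$ with the same edge marginals as $\pi Q$.

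Construct $\mathsf P'$ as follows. Draw $Z$ from its law under $\pi Q$. Draw the $x_k$ independently from $\operatorname{law}(x_k\mid Z_k)$. Fill in the remaining vertices from $Q$ given $(x,Z)$. This preserves the laws of $Z$ and of each $(x_k,Z_k)$, and hence all edge marginals. Using (10),

$$
\begin{aligned}
\mathcal F(\mathsf P')&=\varepsilon\sum_kI(x_k;Z_k)-\varepsilon h(Z)+\mathbb E_{\mathsf P'}\big[c-\varepsilon\log Q(Z\mid x)\big]\\
&=\varepsilon\sum_kI(x_k;Z_k)-\varepsilon h(Z)+\mathbb E_\pi c+\varepsilon h(Z\mid x)=G(\pi),
\end{aligned}
$$

where $h(Z\mid x)$ is computed under $\pi Q$.

**(c)** Given $x$, the vector $Z$ is Gaussian with mean of squared norm at most $n$. Its precision matrix is $\varepsilon^{-1}$ times a Schur complement of the Laplacian of the tree subdivided only at the probes. Every edge of that tree has length at least $\varepsilon/(2L^2)$, and probes have degree two. So the precision has norm at most $CL^2/\varepsilon^2$.

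The Gaussian maximum entropy bound now gives, for any law of $x$ on the product of unit balls,

$$
I(x;Z)\le B:=Cnd\log\tfrac1\varepsilon .
$$

Since $I(x_k;Z_k)\le I(x;Z)$, the first assertion follows.

The entropy $h(Z\mid x)$ does not depend on the law of $x$. Each of $h(Z)$, $h(Z_k)$ and $h(Z_k\mid x_k)$ ranges over an interval of length $B$. On a mixture with weights $1-\eta$ and $\eta$, each exceeds the corresponding weighted average by an amount between $0$ and the binary entropy of $\eta$, which is at most $2\sqrt\eta$.

Two laws at distance $\eta$ share a mixture component of weight $1-\eta$. Their entropies therefore differ by at most $\eta B+2\sqrt\eta$. Summing, and using $0\le c\le CL^2$ and $\varepsilon d\le1$, proves the second assertion. ∎

### A.5 Proofs of Theorems 4.2–4.4

**The certificate at a leaf.** Use the near probes. By (4) and the series law for resistances, the vertex at distance $tR_k$ from leaf $k$ along its edge has conditional law

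$$
\mathcal N\big((1-t)x_k+ty_k,\ \varepsilon_kt(1-t)\,\mathrm{Id}\big).
$$

Taking $t=\varepsilon_k/(1+\varepsilon_k)$ gives

$$
(1+\varepsilon_k)Z_k=x_k+\varepsilon_ky_k+\varepsilon_k\xi .
$$

Under the law $\mathsf P'$ of App. A.4, the variables $x_k$ and $y_k$ are independent given $Z_k$. Data processing thus gives $I(x_k;y_k\mid Z_k)\le D(\pi)$.

Put $D_0=(\varepsilon/L)^{21}\le\varepsilon_k^{21}$. Suppose $D(\pi)\le D_0$ and $\mu_k$ is $M$-log-concave. By (4) and Theorem 3.1, recoupling $x_k$ lowers the expected cost by at most

$$
R_k^{-1}\operatorname{gap}(x_k,y_k)\le CM\sqrt{L\varepsilon d}.
\tag{11}
$$

**Counting rounds.** Let $A=CL^2\log\frac1\varepsilon$ bound both $2\sup|G|$ and the continuity constant in Lemma 4.1(c). That lemma gives

$$
G(\pi_j)\le G(\pi_{j-1})-\varepsilon D(\mathcal R\pi_{j-1})+A\sqrt\eta .
\tag{12}
$$

Call round $j$ *good* if $D(\mathcal R\pi_{j-1})\le D_0$, and *bad* otherwise. Choose the constant in $J_0$ so that $J_0\ge4A/(\varepsilon D_0)$. Summing (12) shows that at most $\frac14J_0(1+J\sqrt\eta)$ of the first $J$ rounds are bad.

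**Proof of Theorem 4.3.** The statement is vacuous unless $\eta\le J_0^{-2}$. In a good round, $\mathcal R\pi_{j-1}$ satisfies (11) at every leaf. On pairs in the unit ball, the gap is $C$-Lipschitz in total variation. Passing to $\pi_j$ therefore adds at most $CL\eta$ to (11), so $\pi_j$ is $\delta$-stationary. ∎

**Proof of Theorem 4.2.** The laws of each consecutive pair form an $\eta$-run on a tree with two leaves. Fix one such run, with optimal cost $c^*$. On this tree, recoupling either leaf reaches every coupling, so (11) bounds the full suboptimality. By Lemma 4.1(c), after a good round,

$$
G(\pi_j)\le c^*+CM\sqrt{L\varepsilon d}+C\varepsilon d\log\tfrac1\varepsilon+A\sqrt\eta .
\tag{13}
$$

Since $\eta\le J_0^{-2}$, at least one of the first $J_0$ rounds is good. Moreover $A\sqrt\eta\le\varepsilon D_0/4$, so by (12) every bad round decreases $G$. Hence (13) holds for all $j\ge J_0$. Apply Lemma 4.1(c) again to return from $G$ to the expected cost, and sum over the at most $L$ intervals. ∎

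**Proof of Theorem 4.4.** Use the far probes. Their precision has norm at most $CL/\varepsilon$. After whitening, $Z$ given $x$ is a Gaussian with identity covariance in dimension $nd\le1/\varepsilon$. Its mean has norm at most $\beta$, where $\beta^2\le CL^2/\varepsilon$. By Jensen's inequality,

$$
\theta:=\int\inf_xQ(z\mid x)\,dz\ge\mathbb Ee^{-\beta|\xi|-\beta^2/2}\ge e^{-CL^2/\varepsilon}.
$$

Let $F^*=\inf F$. We claim that whenever $F(\pi)<\infty$,

$$
\varepsilon D(\pi)\ge\theta\,(F(\pi)-F^*).
\tag{14}
$$

Put $\Lambda=e^{-c/\varepsilon}\otimes_k\mu_k$, $r=d\pi/d\Lambda$ and $\Phi(u,v)=u\log(u/v)-u+v\ge0$. Let $p$ be the density of $Z$. By (10),

$$
p(z)\otimes_k\operatorname{law}(x_k\mid Z_k=z_k)=q_z(x)\,Q(z\mid x)\,\Lambda(dx),
$$

where $q_z$ is a product of functions of the individual $x_k$. For fixed $z$, each factor is bounded above and away from zero. Consequently,

$$
D(\pi)=\iint\Phi(r,q_z)\,Q(z\mid x)\,d\Lambda\,dz\ge\theta\,\inf_z\int\Phi(r,q_z)\,d\Lambda .
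$$

Let $\pi'=r'\Lambda$ be any coupling with finite $F$. The function $\log q_z$ has the same integral under $\pi$ and $\pi'$, so

$$
\int\Phi(r,q_z)\,d\Lambda-\int\Phi(r',q_z)\,d\Lambda=\frac{F(\pi)-F(\pi')}{\varepsilon}.
$$

Since $\Phi\ge0$, this proves (14).

Lemma 4.1 gives $F(\pi_1)\le A$ and $F(\pi_{j+1})\le F(\pi_j)-\varepsilon D(\pi_j)$. Therefore

$$
\mathbb E_{\pi_j}c\le F(\pi_j)\le F^*+A(1-\theta)^{j-1}.
$$

To bound $F^*$, partition the unit ball into at most $(C/\varepsilon)^d$ cells of diameter at most $\varepsilon$. Draw a tuple from an optimal coupling, and resample each $x_k$ independently from $\mu_k$ conditioned on its cell. By (4), the cost changes by at most $2L^2\varepsilon$. The relative entropy of the new coupling with respect to $\otimes_k\mu_k$ is at most $Ld\log(C/\varepsilon)$. Thus $F^*\le\mathrm{OPT}+CL^2\varepsilon d\log\frac1\varepsilon$. ∎

### A.6 Proof of Proposition 4.5

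Take $K=0$. Let $\mu_0$ be uniform on the cube roots of unity, let $\mu_1$ be its rotation by $5\pi/12$, and let $\pi_0$ be given by this rotation. The angle $a=\arg(x_1/x_0)$ takes the values $5\pi/12$, $-\pi/4$ and $-11\pi/12$. The cost is $1-\cos a$, so $\mathrm{OPT}=1-\cos(\pi/4)$.

For a grid path, let $\Theta$ be the sum of the $N$ principal angles $\arg(X_{i+1}/X_i)$. Its expectation depends only on the edge marginals, so the Markov projection preserves it.

Let $\vartheta_i$ be the angular increments of a straight segment with $a=5\pi/12$. Every segment between the two supports stays at distance more than $1/8$ from the origin. Hence there is a universal $c_1>0$ such that, under any $\pi Q$ and outside an event of probability $p\le Ne^{-c_1/(N^2\varepsilon)}$, the argument of every vertex is within $1/(20N)$ of its noiseless value. Outside that event, $\Theta=a$ and the $i$th increment is at most $\vartheta_i+1/N$.

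Under the Markov projection, these bounds on the increments hold simultaneously with probability at least $1-Np$. They give $\Theta\le5\pi/12+1<\pi$. Since $\Theta\equiv a\pmod{2\pi}$, this implies $\Theta\le a$. As $|\Theta|\le N\pi$ always,

$$
\mathbb E_{\mathcal R\pi}\,a\ge\mathbb E_\pi a-CN^2p .
$$

It follows that $\pi_j(a\ne5\pi/12)\le CjN^2p$. For a suitable $c_0$, this is at most $1/10$ in the stated range of $j$. The excess cost is then at least $\frac9{10}\big(\cos\frac\pi4-\cos\frac{5\pi}{12}\big)>\frac13$. ∎

### A.7 Inexact and unbounded marginals

On a grid with $N$ edges, coupling two Markov chains one edge at a time gives

$$
\mathrm{TV}(\mathcal R\pi,\mathcal R\pi')\le(1+2N)\,\mathrm{TV}(\pi,\pi').
$$

Suppose that laws $\hat\pi_j$ satisfy $\mathrm{TV}(\hat\pi_{j+1},\mathcal R\hat\pi_j)\le\eta$, and that the marginals of $\hat\pi_0$ are within $\eta$ of the $\mu_k$. For $j\le J$, the marginals of $\hat\pi_j$ are within $(J+1)\eta$ of the $\mu_k$. Maximally coupling each coordinate gives an exact coupling $\pi_j$ within $L(J+1)\eta$ of $\hat\pi_j$. These couplings form a $CNLJ\eta$-run up to round $J$, to which Theorems 4.2 and 4.3 apply. So inverse-polynomial accuracy still suffices.

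In particular, a standard Gaussian is within $\eta$ of its normalized restriction to the ball of radius $\sqrt d+\sqrt{2\log(1/\eta)}$, which is log-concave. After rescaling by this radius, Theorem 4.2 covers a Gaussian source and an arbitrary bounded target.
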